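# Sweeps versus Message Length for Rate Allocation in Cluster-Tree WSNs: The Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine, up to polylogarithmic factors, how long the signalling messages must be when a cluster-tree network allocates its time slots in a prescribed number of request–grant sweeps. We consider a single resource, arbitrary concave utilities, arbitrary convex link costs and hard capacities, with integer data of magnitude at most $B$. On any tree with $N$ nodes, whatever its depth, a deterministic protocol reduces the optimality gap of any feasible allocation to a fraction $\varepsilon$ in $p$ sweeps, using messages of $\varepsilon^{-1/(2p)}\,\mathrm{polylog}(NB/\varepsilon)$ bits. On a line with the sink at one end, the exponent improves to $1/(4p-2)$. We prove that these exponents are optimal for every topology, even among randomized protocols, provided that $B\ge 2/\sqrt{\varepsilon}$. The main tool is an exchange rule that replaces a long stretch of the network by one virtual sensor and one virtual link, so that approximation errors do not accumulate from hop to hop.

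**Keywords:** wireless sensor networks; network utility maximization; time slot allocation; distributed optimization; signalling; round complexity

## 1. Introduction

In a cluster-tree Wireless Sensor Network (WSN), guaranteed time slots are obtained by sending requests towards the sink and receiving grants in return. We call one such exchange over the whole tree a *sweep*. An allocation protocol has two costs. The number of sweeps determines how long the network waits for its schedule, and the length of the messages determines how much of each frame is spent on control.

Morell *et al.* [1] formulated fair slot allocation in these networks as a Network Utility Maximization (NUM) problem and solved it with their Coupled-Decompositions Method (CDM). They argued that optimal allocation becomes practical once its signalling cost is under control, and they observed convergence in 10–30 iterations of two sweeps each. A central step of their method represents a whole subtree by a *virtual sensor* with a short description. Their analysis gives no convergence rate, and it leaves a basic question open. How much can one sweep achieve with messages of a given length, and how should a subtree be described in order to achieve it?

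There are two obstacles. An exact description of a subtree is long: we show that exact proportional fairness in one sweep can require $\Omega(N)$ bits, even at depth two. An approximate description has to be approximated again at every hop, so its error normally grows with the depth.

In this paper, we answer the question for a single resource. Our model also admits a convex cost on every link, which can represent delay or energy. Let $N$ be the number of nodes, let $B$ bound the integer data, and set

$$
q=\begin{cases}p&\text{if some node has at least two children,}\\ 2p-1&\text{if the tree is a line with the sink at one end.}\end{cases} \tag{1}
$$

Our results are the following.

(i) From any feasible allocation, one sweep with requests of $\eta^{-1/2}\,\mathrm{polylog}(NB/\eta)$ bits multiplies the optimality gap by at most $\eta$. Each grant is a single integer, and the result is integral and feasible (Theorem 1).

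(ii) The gap can be reduced to a fraction $\varepsilon$ in $p$ sweeps with messages of $\varepsilon^{-1/(2q)}\,\mathrm{polylog}(NB/\varepsilon)$ bits (Theorem 2).

(iii) If $B\ge2/\sqrt\varepsilon$, the exponent $1/(2q)$ cannot be improved on any tree (Theorem 3).

The lower bound uses only two active sensors. Hence, up to polylogarithmic factors, a tree of any size and depth needs no longer messages than two sensors sharing one channel.

Section 2 develops the one-sweep algorithm and Section 3 applies it over several sweeps. Section 4 proves optimality, and Section 5 concludes the paper.

## 2. Distributed Rate Allocation with Short Requests

### 2.1. Problem Formulation

Consider a tree with $N\ge2$ nodes, rooted at the sink, and let $T_v$ be the subtree of node $v$. If $r_v$ slots are allocated to the traffic of $v$, then $f_v=\sum_{j\in T_v}r_j$ slots leave $T_v$. The problem is

$$
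\begin{aligned}
\max_{\mathbf r\in\mathbb Z^N}\quad & F(\mathbf r)=\sum_v\big[U_v(r_v)-C_v(f_v)\big]\\
\text{s.t.}\quad & m_v\le r_v\le M_v,\qquad l_v\le f_v\le c_v\qquad\text{for all }v .
\end{aligned} \tag{2}
$$

Each $U_v$ is concave and each $C_v$ is convex on its interval. Neither has to be monotone. The interval endpoints and the unit increments of these functions are integers of absolute value at most $B$. The data with index $v$ are private to node $v$, whereas $N$ and $B$ are common knowledge.

A sweep has two phases. In the upward phase, every node except the sink sends one message to its parent, after hearing from all its children. In the downward phase, every node sends one message to each child, after hearing from its parent if it has one. Nodes may keep any information between sweeps, and at the end each node outputs its own $r_v$.

The protocol starts from a feasible allocation $\bar{\mathbf r}$, of which each node knows its own entry. Let $F^*$ be the optimal value. We call the output $\mathbf r$ *$\varepsilon$-accurate* if it is feasible and

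$$
F^*-F(\mathbf r)\le\varepsilon\,\big(F^*-F(\bar{\mathbf r})\big). \tag{3}
$$

### 2.2. Existing Work

Distributed NUM goes back to Kelly *et al.* [2], and primal and dual decompositions are surveyed in [3]. Tree structure is exploited by message-passing interior-point methods [4] and by hierarchical ADMM [5]. The former spend sweeps on every Newton step, and the standard worst-case bounds on the number of such steps grow at least like $\sqrt N$. Dong *et al.* [6] obtain a nearly linear total number of subgradient queries for decomposable problems, but their queries are sequential. The total communication needed for two-party convex optimization was studied in [7].

When there are capacities but no link costs, Problem (2) is the classical tree-constrained allocation problem [8–10]. It then splits at any price threshold. This suggests testing a grid of prices in each sweep, which reduces the price uncertainty by a factor linear in the message length. Our reduction of the gap is quadratic in the message length, and it also covers link costs, for which this splitting is unavailable. Approximate dynamic programming [11] handles link costs, but it divides the error allowance among the stages, so its summaries grow polynomially with the depth.

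The closest trade-offs between rounds and message length concern selection [12] and the intersection of two curves [13]. Short summaries are also known for quantiles in sensor networks [14] and for sums of one-dimensional hinge functions in a stream [15]. These summaries only have to support the union of data. Ours must also pass through an arbitrary number of capacities and link costs.

We borrow several ideas:

- approximation of a concave function by a number of pieces proportional to the inverse square root of the error [16];
- merging summaries by weight [17] along heavy paths [18];
- repeated approximate solution of a residual problem [19].

The lower bound adapts pointer chasing [20] to monotone curves, as in [13]. To our knowledge, the exchange rule of Proposition 1 and the resulting trade-off for Problem (2) are new.

### 2.3. Review of Dynamic Programming on a Tree

We work with changes to the current allocation $\bar{\mathbf r}$, whose flows are $\bar f_v$. Put $P=4NB^2+1$. Extend each $C_v$ with slope $-P$ below $l_v$ and slope $P$ above $c_v$, and define the concave functions

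$$
u_v(t)=U_v(\bar r_v+t)-U_v(\bar r_v),\qquad w_v(z)=C_v(\bar f_v)-C_v(\bar f_v+z).
$$

The domain of $u_v$ is $[m_v-\bar r_v,\,M_v-\bar r_v]$. For a change $\boldsymbol\xi$ with entries in these domains and a set of nodes $S$, write $\xi(S)=\sum_{j\in S}\xi_j$. The *gain* of $S$ is

$$
g(S)=\sum_{j\in S}\big[u_j(\xi_j)+w_j(\xi(T_j))\big]. \tag{4}
$$

Apart from the penalties, each value of $u_j$ or $w_j$ is at most $2B^2$. Therefore every gain is smaller than $P$, and **an integer change with nonnegative total gain is feasible**.

An *offer* is a concave function $\varphi$ on a bounded interval that has integer endpoints and contains $0$. It must be linear between consecutive integers and satisfy $\varphi(0)\ge0$. Its *slopes* are its unit increments, which form a nonincreasing list. After linear interpolation, $u_v$ is an offer, and so is the restriction of $w_v$ to any such interval.

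Offers with the same domain can be added. Any two offers can be combined by

$$
(\varphi_1\oplus\varphi_2)(z)=\max_{t+y=z}\ \varphi_1(t)+\varphi_2(y).
$$

The slopes of $\varphi_1\oplus\varphi_2$ are obtained by merging the two sorted lists. For integer $z$, the maximum is attained at integers. The best gain of $T_v$, as a function of the change in its outgoing flow, satisfies

$$
h_v=w_v+\Big(u_v\oplus\bigoplus_{c\text{ child of }v}h_c\Big). \tag{5}
$$

Here and below, $w_v$ is restricted to the domain of the function to which it is added. Sending $h_v$ upwards would solve Problem (2) in one sweep, but with long messages.

### 2.4. Proposed Algorithm

We replace $h_v$ by a short list of *blocks*. A block is a pair of offers $(a,b)$, where $a$ is a virtual sensor and $b$ is a virtual link. A *stack* $(a_1,b_1),\dots,(a_k,b_k)$, listed from the bottom up, represents the function $H_k$ defined by

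$$
H_0=0\ \text{ on }\{0\},\qquad H_i=b_i+(a_i\oplus H_{i-1}). \tag{6}
$$

The domain of $b_i$ is that of $a_i\oplus H_{i-1}$. Most nodes will forward most blocks unchanged. To keep the stack short, we need a way to merge blocks, a way to compress offers, and a rule that decides when to do so.

#### 2.4.1. Exchange of a Link and a Sensor

Two consecutive blocks form the sequence sensor, link, sensor, link. They can be merged if the two middle elements can be exchanged.

**Proposition 1** *Let $a,b,h$ be offers, with $\operatorname{dom}b=\operatorname{dom}h$. There are offers $a'$ on $\operatorname{dom}a$ and $b'$ on $\operatorname{dom}(a\oplus h)$ such that*

$$
a\oplus(b+h)=b'+(a'\oplus h) \tag{7}
$$

*and, for all real $t\in\operatorname{dom}a$ and $y\in\operatorname{dom}b$,*

$$
a'(t)+b'(t+y)\ge a(t)+b(y). \tag{8}
$$

*If the slopes of $b$ are at most $D$ in absolute value, so are those of $b'$, and each slope of $a'$ is within $D$ of the corresponding slope of $a$.*

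**Proof** Let $(\alpha_j)$, $(\beta_i)$ and $(\chi_i)$ be the slopes of $a$, $b$ and $h$. Define $\psi(\beta_i+\chi_i)=\beta_i$. Interpolate $\psi$ linearly between these points and keep it constant beyond them. If $b$ has no slopes, take $\psi=0$. Since $(\beta_i)$ and $(\chi_i)$ are both nonincreasing, $\psi$ is well defined, and both $\psi$ and $\mathrm{id}-\psi$ are nondecreasing. This is the usual representation of a comonotone pair [21].

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the merged list of the $\alpha_j$ and the $\beta_i+\chi_i$. These are the slopes of $a\oplus(b+h)$. Give $b'$ the slopes $\psi(\sigma_k)$ and give $a'$ the slopes $\alpha_j-\psi(\alpha_j)$. Both functions are then concave. If $t_0$ and $y_0$ are the left endpoints of the domains of $a$ and $b$, set $a'(t_0)=a(t_0)$ and $b'(t_0+y_0)=b(y_0)$.

The nondecreasing map $\mathrm{id}-\psi$ sends $\beta_i+\chi_i$ to $\chi_i$. Hence $a'\oplus h$ has the slopes $\sigma_k-\psi(\sigma_k)$. The two sides of Equation (7) thus have the same slopes and the same initial value.

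Next, consider the quantity

$$
a(t)-a'(t)+b(y)-b(y_0).
$$

It is the sum of $\psi$ over the first $t-t_0$ slopes of $a$ and the first $y-y_0$ slopes of $b+h$, with fractional terms counted proportionally. The quantity $b'(t+y)-b(y_0)$ is the sum of $\psi$ over the same total number of slopes, now chosen to be the largest ones in the merged list. The second sum is at least the first, which proves Inequality (8).

Finally, Inequality (8) gives $a'(0)+b'(0)\ge0$. Moving a constant between $a'$ and $b'$, we may assume $b'(0)=0$ and $a'(0)\ge0$. This affects neither (7) nor (8). ∎

To *merge* consecutive blocks $(a_1,b_1)$ and $(a_2,b_2)$, let $H$ be the function represented by the blocks below them. Apply Proposition 1 with $a=a_2$, $b=b_1$ and $h=a_1\oplus H$, and replace the two blocks by

$$
(a_1\oplus a_2',\ \ b_1'+b_2). \tag{9}
$$

By Equation (7), the represented function is unchanged. The new block depends on $H$, which is itself only an approximation. Inequality (8) ensures that the errors in $H$ are not copied into the new block, because it holds for every flow, including flows that are not optimal for $H$.

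#### 2.4.2. Compression of an Offer

We retain a breakpoint whenever the number of slots, or the intercept of the current linear piece, has grown by a factor of about $1+\sqrt\theta$. The first quantity is primal and the second is dual. The error is controlled by the product of their relative changes.

**Proposition 2** *Let $0<\theta,\tau<1$ and $K\ge2$. Let $\varphi$ be an offer whose endpoints, slopes and value at $0$ are at most $K$ in absolute value. There is an offer $\tilde\varphi\le\varphi$ on the same domain such that*

$$
\tilde\varphi\big((1-\theta)t\big)\ge(1-\theta)\varphi(t)-\tau\qquad\text{for all }t\in\operatorname{dom}\varphi. \tag{10}
$$

*It can be written in $O(\theta^{-1/2}\log^2(K/\tau))$ bits, and its largest absolute slope exceeds that of $\varphi$ by at most $1$.*

**Proof** We describe the positive side of the domain. The negative side is symmetric.

Write $\varphi(x)=e_k+\sigma_kx$ on $[k-1,k]$. Then $e_1=\varphi(0)\ge0$ and

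$$
e_{k+1}-e_k=k(\sigma_k-\sigma_{k+1})\ge0 .
$$

Put $\rho=\sqrt\theta$. Group the indices $k$ according to the pair

$$
\big(\lfloor\log_{1+\rho}k\rfloor,\ \lfloor\log_{1+\rho}(e_k+\tau)\rfloor\big).
$$

Both entries are nondecreasing, and $e_k=O(K^2)$. The groups are therefore intervals, and there are $O(\rho^{-1}\log(K/\tau))$ of them. On each group, replace $\varphi$ by its chord.

A group with one index causes no error. A group $k,\dots,k'$ with $k'>k$ has length at most $2(k'-k)\le2\rho k$, and

$$
\sigma_k-\sigma_{k'}\le\frac{e_{k'}-e_k}{k}\le\frac{\rho(e_k+\tau)}{k}.
$$

The error of a chord is at most a quarter of the length times the range of the slopes. Here it is at most $\theta(e_k+\tau)/2$.

Round the values at the retained points, including $0$ and both endpoints, down to multiples of $\tau/2$. Let $\tilde\varphi$ be the least concave function above the rounded points. It is an offer below $\varphi$, and it satisfies the stated bounds on description length and slopes.

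Let $x=(1-\theta)t$ lie in the piece with index $j$. By construction, $\tilde\varphi(x)\ge\varphi(x)-\theta e_j-\tau$. By concavity,

$$
(1-\theta)\varphi(t)\le(1-\theta)(e_j+\sigma_jt)=\varphi(x)-\theta e_j .
$$

These two inequalities give (10). If the domain is $\{0\}$, only the rounding is needed. ∎

#### 2.4.3. Maintenance of the Stack

Every block *covers* a set of nodes, and its *weight* is the size of this set. A merged block covers the union of the sets of its parts. The blocks sent by node $v$ will partition $T_v$. We maintain the following rule.

(W) The weight of each block exceeds the total weight of the blocks above it.

One child of $v$ with a largest subtree is called *heavy*, and the others are *light*. Node $v$ builds on the stack of its heavy child and absorbs the stacks of its light children into a new block. We write $\hat h_v$ for the function represented by the final stack of $v$.

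### 2.5. Algorithmic Form

**Algorithm. One sweep with target $\eta\in(0,1)$.**

Set $R=1+2\log_2N$, $\theta=\eta/(2R)$ and $\tau=\eta/(4N)$.

*Requests, at each node $v$*

1. Compute $\bar f_v$ from the flows reported by the children. Take the stack of the heavy child, or the empty stack if $v$ is a leaf.
2. Push the block $\big(u_v\oplus\bigoplus_{c\text{ light}}\hat h_c,\ w_v\big)$. It covers $v$ and the subtrees of its light children.
3. If (W) fails, find the lowest block that violates it. Merge this block with all those above it, from the bottom up, using (9).
4. Compress both offers of the top block using Proposition 2. Unless $v$ is the sink, send the stack, its weights and $\bar f_v$ to the parent.

*Grants*

5. The sink $o$ grants itself an integer $z_o$ that maximizes $\hat h_o$.
6. A node $v$ with grant $z_v$ chooses integers $t_v$ and $(z_c)$, with $t_v+\sum_cz_c=z_v$, that maximize $u_v(t_v)+\sum_c\hat h_c(z_c)$. It sets $r_v=\bar r_v+t_v$ and sends $z_c$ to each child $c$.

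Merging preserves the represented function. Compression can only lower it and does not change its domain. Hence

$$
\hat h_v\le w_v+\Big(u_v\oplus\bigoplus_c\hat h_c\Big). \tag{11}
$$

In particular, $\hat h_v\le h_v<P$.

### 2.6. Signalling

**Proposition 3** *Every stack that is sent has at most $1+\log_2N$ blocks. For every node $j$, Step 4 is applied at most $R$ times to a block covering $j$. Every request has*

$$
O\big(\eta^{-1/2}\log^{3/2}N\,\log^2(NB/\eta)\big)
$$

*bits.*

**Proof** Step 3 restores (W), because the blocks below the lowest violation already satisfy it. By (W), the total weight more than doubles with each block as we go down the stack. This gives the first claim.

The block covering $j$ is compressed once at $j$ itself. It is also compressed whenever the route from $j$ enters a node from a light child. This happens at most $\log_2N$ times, since the subtree size at least doubles each time.

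In every other case, the block came from the heavy child and took part in Step 3. Let $n$ be the weight of the lowest violating block. The merged block has weight at least $2n$. By (W), each participating block from the heavy child has weight at most $n$. The weight of the block covering $j$ therefore at least doubles. This weight never decreases, so this case also occurs at most $\log_2N$ times.

It remains to bound the numbers involved. All domains lie in $[-2NB,2NB]$. By induction, the link of a block of weight $n$ has slopes of absolute value at most $n(P+1)$. Indeed, an exchange preserves the bound on a link, a merge adds the two bounds, and the current node contributes $P$, plus $1$ for the compression.

Let $A_v$ be the largest absolute slope of a virtual sensor in the stack of $v$. The slopes of $\hat h_c$ are at most $A_c+N(P+1)$ in absolute value. In Step 3, each virtual sensor is exchanged at most once. Thus

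$$
A_v\le\max_cA_c+3N(P+1),
$$

where an empty maximum is zero. It follows that $A_v\le3N^2(P+1)$.

Finally, the values at $0$ of all offers in a stack are nonnegative, and their sum is at most $h_v(0)<P$. All these bounds also hold just before Step 4. Proposition 2 therefore applies with $K=(NB)^{O(1)}$. Multiplying its bit count by the number of offers gives the last claim. ∎

### 2.7. Differences with the Coupled-Decompositions Method

The CDM keeps one price per cluster, and its progress per sweep can vanish as the network grows. Consider one cluster of $n\ge2$ sensors with continuous rates. Let $U_1(r)=r-r^2/2$ on $[0,1]$, and let $U_j(r)=r-nr^2/2$ on $[0,1/n]$ for $j>1$. Put $\kappa=2-1/n$ and take the capacity $3\kappa/4$, so that the optimal price is $1/4$.

At a price $\lambda\in[0,1/4)$, the excess demand is $E=\kappa(1/4-\lambda)$. The primal projection of [1] subtracts $E/n$ from each demand. The resulting price candidates are $\lambda+E/n$ for the first sensor and $\lambda+E$ for the others, and the CDM selects the nearest one. Its price error is thus multiplied by $1-\kappa/n$, and halving it takes $\Omega(n)$ iterations.

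In the proposed method, the contraction factor is prescribed in advance. The size of the network enters only through logarithmic factors in the message length.

### 2.8. Convergence to the Optimal Allocation

Fix an optimal allocation $\mathbf r^*$, and let $g$ be the gain (4) of $\boldsymbol\xi=\mathbf r^*-\bar{\mathbf r}$. We show that every block assigns nearly the right value to a slightly shortened version of this change.

The *age* of a block is the largest number of compressions in which any of its nodes has taken part so far. By Proposition 3, ages never exceed $R$.

**Lemma 1** *Let $(a,b)$ be the block produced in Step 4 at node $v$. Let it cover $S$ and have age $k$. For every $0\le\gamma\le(1-\theta)^k$,*

$$
a\big(\gamma\xi(S)\big)+b\big(\gamma\xi(T_v)\big)\ge\gamma g(S)-2\tau|S|. \tag{12}
$$

**Proof** A block produced at a node $j$ covers, together with the blocks below it, exactly $T_j$. Hence, if (12) holds at some $\gamma$ for all blocks in the stack of a node $c$, Equation (6) gives

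$$
\hat h_c\big(\gamma\xi(T_c)\big)\ge\gamma g(T_c)-2\tau|T_c|. \tag{13}
$$

We proceed by induction from the leaves. Put $\gamma'=\gamma/(1-\theta)\le1$. Every earlier block absorbed into $S$ has age at most $k-1$, so it satisfies (12) at $\gamma'$. For node $v$ itself, concavity gives

$$
u_v(\gamma'\xi_v)+w_v\big(\gamma'\xi(T_v)\big)\ge\gamma'g(\{v\}).
$$

Combining this with (13) for the light children, the block pushed in Step 2 satisfies (12) at $\gamma'$, with no error charged to $v$.

Next, let $(a_1,b_1)$ and $(a_2,b_2)$ be merged, and let $t_1,t_2,y$ lie in the domains of $a_1,a_2,b_1$. By Inequality (8),

$$
(a_1\oplus a_2')(t_1+t_2)+(b_1'+b_2)(y+t_2)\ \ge\ \big[a_1(t_1)+b_1(y)\big]+\big[a_2(t_2)+b_2(y+t_2)\big].
$$

Take $t_1,t_2,y$ to be the corresponding sums of $\gamma'\boldsymbol\xi$. The lower bounds for the two blocks then add. Consequently, just before compression, the top block $(a^\circ,b^\circ)$ satisfies

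$$
a^\circ\big(\gamma'\xi(S)\big)+b^\circ\big(\gamma'\xi(T_v)\big)\ge\gamma'g(S)-2\tau(|S|-1).
$$

Applying Inequality (10) to both offers proves (12). ∎

**Theorem 1** *For every instance of Problem (2), every feasible $\bar{\mathbf r}$ and every $\eta\in(0,1)$, the algorithm returns an $\eta$-accurate allocation in one sweep. Requests have $O(\eta^{-1/2}\log^{3/2}N\,\log^2(NB/\eta))$ bits, and grants have $O(\log(NB))$ bits.*

**Proof** By Inequality (11) and induction, the integer change chosen in $T_v$ has gain at least $\hat h_v(z_v)$. The total gain is therefore at least $\max\hat h_o\ge\hat h_o(0)\ge0$, so the output is feasible.

Let $G=F^*-F(\bar{\mathbf r})$. If $G=0$, the output is optimal. Otherwise $G\ge1$, because the unit increments are integers. Apply Inequality (13) at the sink with $\gamma=(1-\theta)^R\ge1-\eta/2$. This gives

$$
F(\mathbf r)-F(\bar{\mathbf r})\ge(1-\eta/2)G-2\tau N=(1-\eta/2)G-\eta/2\ge(1-\eta)G .
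$$

The request length is given by Proposition 3, and every grant lies in $[-2NB,2NB]$. ∎

## 3. Application to Cluster-Tree Wireless Sensor Networks

The slotted version of the problem in [1] is the case $C_v=0$ of Problem (2). There, the capacity of a cluster excludes the traffic of its head, which we express by letting the head simulate two consecutive nodes. Priorities, delivery ratios and the degree of fairness all enter through $U_v$.

Bounded real marginal utilities can be scaled and rounded to integers. This preserves concavity, and the chosen precision affects the message length only through $\log B$. The starting point can be the minimum guaranteed allocation, or an earlier schedule that is still feasible.

**Theorem 2** *Let $p\ge1$ and $0<\varepsilon<1$, and define $q$ by Equation (1). For every tree, there is a deterministic protocol for Problem (2) that computes an $\varepsilon$-accurate allocation in $p$ sweeps, with messages of*

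$$
O\big(\varepsilon^{-1/(2q)}\log^{3/2}N\,\log^2(NB/\varepsilon)\big)
$$

*bits.*

**Proof** It suffices to run the algorithm $q$ times with $\eta=\varepsilon^{1/q}$, starting each run from the output of the previous one. For a branching tree, this takes $p$ sweeps.

On a line, number the nodes $1,\dots,N$ from the sink. Then $f_{v+1}=f_v-r_v$, with $f_{N+1}=0$. We can read the same problem in the opposite direction. A source with zero utility injects $f_1$. Each node $v$ in turn applies its cost and bounds to $f_v$, and then injects $-r_v$ with utility $U_v(r_v)$. The final flow is constrained to be zero. This is an instance of Problem (2), rooted at node $N$, in which every physical node simulates two nodes.

When a node processes a grant in one orientation, it learns its new allocation and flows. It can immediately perform Steps 1–4 for the other orientation and attach that request to the grant it forwards. Any two consecutive traversals of the line thus contain a complete run. The $2p$ traversals give $2p-1$ runs. ∎

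## 4. Optimality Results

The lower bound is obtained from the following game. A complete $k$-ary tree has $q+1$ levels. Every node on the first $q$ levels holds a pointer to one of its children, and every node on the last level holds a bit. All pointers and bits are independent and uniform. Bob owns the odd levels and Alice owns the even levels. The *answer* is the bit reached by following the pointers from the root.

There are $q$ rounds. In round $\ell$, the player who does not own level $\ell$ sends $s$ bits, and then the other player sends $s$ bits.

**Proposition 4** *If the player who does not own the last level outputs the answer with probability at least $2/3$, then $s\ge k/(36q^3)$.*

**Proof** See the Appendix.

**Theorem 3** *Fix any tree with $N\ge2$ nodes, any $p\ge1$, any $0<\varepsilon<1/3$ and any $B\ge2/\sqrt\varepsilon$. Define $q$ by Equation (1). Suppose that a $p$-sweep protocol with $s$-bit messages, possibly using shared randomness, is $\varepsilon$-accurate with probability at least $2/3$ on every instance of Problem (2). Then*

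$$
s\ \ge\ \frac{(3\varepsilon)^{-1/(2q)}-1}{36\,q^3}. \tag{14}
$$

*This holds even with no link costs and only two active sensors. For a branching tree, it holds even if downward messages have unlimited length.*

**Proof** Let $k\ge1$ be the largest integer with $3k^{2q}<1/\varepsilon$, and put $n=k^q$. We encode the game as a competition between two sensors for $n$ slots.

*Encoding.* To each game node $\omega$ of height $j$, where the last level has height $0$, we attach a nonincreasing sequence $\alpha^\omega$ and a nondecreasing sequence $\beta^\omega$. Both have length $k^j$ and integer entries in $[1,3k^j]$. Alice can compute the first and Bob can compute the second.

At height $0$, the owner's entry is $1$ or $3$ according to the bit, and the other player's entry is $2$.

At height $j\ge1$, put $D=3k^{j-1}$. Let $\omega_1,\dots,\omega_k$ be the children of $\omega$, and suppose that its pointer selects $\omega_i$. Divide both sequences into $k$ equal segments and define segment $e$ as follows. Constants are added entrywise.

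| Owner of $\omega$ | Segment $e$ of $\alpha^\omega$ | Segment $e$ of $\beta^\omega$ |
|---|---|---|
| Bob | $\alpha^{\omega_e}+(k-e)D$ | $1$ if $e<i$; $\ \beta^{\omega_i}+(k-i)D$ if $e=i$; $\ kD$ if $e>i$ |
| Alice | $kD$ if $e<i$; $\ \alpha^{\omega_i}+(i-1)D$ if $e=i$; $\ 1$ if $e>i$ | $\beta^{\omega_e}+(e-1)D$ |

The sequences have the required monotonicity and range, and only the owner uses $i$. In both cases, $\alpha^\omega>\beta^\omega$ before segment $i$ and $\alpha^\omega<\beta^\omega$ after it. On segment $i$, their difference equals $\alpha^{\omega_i}-\beta^{\omega_i}$.

Let $\alpha,\beta$ be the sequences at the root, and let $J\in\{1,\dots,n\}$ be the position reached by the pointers. Then $\alpha_e>\beta_e$ for $e<J$ and $\alpha_e<\beta_e$ for $e>J$. The difference $\alpha_J-\beta_J$ is $\pm1$, and its sign determines the answer.

*The instance.* Alice's sensor has marginal utilities $\alpha_1,\dots,\alpha_n$, and Bob's has $\beta_n,\dots,\beta_1$. Each can receive between $0$ and $n$ slots. All other nodes have $m_v=M_v=0$. Set $C_v=0$, $l_v=0$ and $c_v=n$ everywhere, and start from $\bar{\mathbf r}=\mathbf 0$. All data are at most $3n<2/\sqrt\varepsilon\le B$.

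Since all marginal utilities are positive, an optimal allocation uses all $n$ slots. Giving $x$ of them to Alice yields the gain

$$
\sum_{e\le x}\alpha_e+\sum_{e>x}\beta_e .
$$

The optimum is therefore unique. It is $x=J$ if $\alpha_J>\beta_J$, and $x=J-1$ otherwise. The initial gap is at most $3n^2<1/\varepsilon$, so every $\varepsilon$-accurate allocation is optimal. Given $J$, either sensor can read the answer from its own allocation. The proof of Proposition 4 allows $J$ to be revealed for free after the last round.

*Simulation.* If the tree branches, place the two sensors at two children of the same node. In each sweep, the players exchange the upward messages of these children, neither of which depends on the other. The rest of the network has no private data, so both players can compute the downward messages. Thus $p$ sweeps require $p=q$ rounds.

On a line, place Alice at the leaf and Bob at the sink, and let Bob simulate the intermediate nodes. The last link carries $2p$ alternating messages, starting with Alice. The first two form round 1. Each later message forms one further round, in which only the owner speaks. There are $2p-1=q$ rounds.

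Proposition 4 and the inequality $k+1\ge(3\varepsilon)^{-1/(2q)}$ now give (14). ∎

The hard instances can also be realized with proportional fairness. Replace each active sensor by a cluster of $n$ sensors with $r_j\in\{1,2\}$ and utility $\pi_j\log_2r_j$, taking its marginal utilities as the priorities $\pi_j$. Attach the two cluster heads to the sink and set all capacities to $3n$. The tree has depth two and $N=2n+3$ nodes. With $q=1$, the same proof shows that exact proportionally fair slot allocation in one sweep needs messages of $\Omega(N)$ bits.

Theorems 2 and 3 can also be solved for the number of sweeps. Suppose that $B\ge2/\sqrt\varepsilon$ and that $s$ is at least a sufficiently large constant times $\log^4(NB/\varepsilon)$. Then the least number of sweeps that achieves accuracy $\varepsilon$ with $s$-bit messages is

$$
\Theta\!\left(\left\lceil\frac{\log(1/\varepsilon)}{\log s}\right\rceil\right)
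$$

on every tree, with absolute constants.

## 5. Conclusions

In this paper, we have found the optimal exponent in the trade-off between sweeps and message length for single-resource allocation on a tree. Up to polylogarithmic factors, a sweep with messages of length $s$ divides the optimality gap by $s^2$, and no protocol does better in the worst case on a branching tree. On a line, every traversal after the first can achieve this reduction.

The main properties of the method are:

- Every sweep ends with a feasible integer allocation.
- No step-size, smoothness or strong concavity is needed.
- Any subtree is described by logarithmically many virtual sensors and links, whatever its depth.

The bounds are asymptotic, and we have not evaluated the protocol experimentally. The exact logarithmic factors remain open. So does the trade-off for several coupled resources, since Proposition 1 relies on slopes being totally ordered.

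## Appendix

### Proof of Proposition 4

By averaging over the random coins, we may assume that the protocol is deterministic. Let $Z_1,\dots,Z_q$ be the pointers on the selected path, and let $Z_{q+1}$ be the answer. Let $\Pi_\ell$ be the transcript of the first $\ell$ rounds.

Fixing a prefix of the transcript and a prefix of the path imposes separate conditions on the two inputs. The inputs therefore remain independent under any such conditioning.

Let $\delta_\ell$ be the expected total variation distance between the uniform distribution and the law of $Z_\ell$ given $(\Pi_{\ell-1},Z_{<\ell})$. Then $\delta_1=0$. We claim that

$$
\delta_{\ell+1}\le\delta_\ell+\sqrt{qs/k}\qquad(1\le\ell\le q). \tag{15}
$$

Let $M$ be the first message of round $\ell$. It is sent by the owner of level $\ell+1$. Put $E=(\Pi_{\ell-1},M,Z_{<\ell})$. By conditional independence, revealing $M$ does not change the conditional law of $Z_\ell$.

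Let $Y_1,\dots,Y_k$ be the pointers or bits held at the children of the node reached by $Z_{<\ell}$. Let $d_i(E)$ be the total variation distance from uniform of the law of $Y_i$ given $E$.

Given $E$, both $Z_\ell$ and the second message of the round are functions of the input of the owner of level $\ell$. They are therefore independent of $(Y_1,\dots,Y_k)$. Since $Z_{\ell+1}=Y_{Z_\ell}$ and $0\le d_i\le1$,

$$
\delta_{\ell+1}=\mathbb E\,d_{Z_\ell}(E)\le\delta_\ell+\frac1k\sum_{i=1}^k\mathbb E\,d_i(E).
$$

Given $Z_{<\ell}$, the variables $Y_i$ are independent and uniform. Measuring information in bits, we obtain

$$
\sum_{i=1}^kI\big(Y_i;\,\Pi_{\ell-1},M\mid Z_{<\ell}\big)\le H(\Pi_{\ell-1},M)\le2qs .
$$

By Pinsker's inequality, $\mathbb E\,d_i(E)^2$ is at most half of the $i$-th term. The Cauchy–Schwarz inequality then gives (15). Consequently,

$$
\delta_{q+1}\le q\sqrt{qs/k}.
$$

Given $(\Pi_q,Z_{\le q})$, the input of the player who does not own the last level is independent of $Z_{q+1}$. Even if the whole path $Z_{\le q}$ is revealed, this player succeeds with probability at most $1/2+\delta_{q+1}$. Success with probability $2/3$ requires $q\sqrt{qs/k}\ge1/6$, that is, $s\ge k/(36q^3)$. ∎
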